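# Second-Order Conditions for Infinite Programming on an Interval with Arbitrary Binding Sets

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study programs whose inequality constraints are indexed by an interval and form an element of the Sobolev space $H^m$. Under a surjectivity assumption, and a local smoothness assumption that is automatic unless $m=2,3,4$, we find the exact curvature term in the second-order conditions. Nothing is assumed about the structure of the binding set. When the Hessian of the Lagrangian is a Legendre form, this characterizes quadratic growth and, for $C^2$ programs in Hilbert space, Lipschitz stability. We also show that projection onto the nonnegative functions in $H^m$ of a $d$-dimensional cube is everywhere directionally differentiable if and only if $m\le1$, or $d=1$ and $m\ge5$. The results are applied to regular optimal control problems with state constraints of any order and possibly infinitely many junction points.

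Key words: infinite programming, second-order conditions, stability, metric projection, state constraints.

## 1 Introduction

In 1939, Karush [12] gave second-order as well as first-order conditions for problems with finitely many variables and inequalities. That theory has since reached a final form. Suppose that the gradients of the binding constraints are linearly independent at a point satisfying the first-order conditions. Then the objective grows quadratically exactly when the Hessian of the Lagrangian is positive on the cone of critical directions. The point is a Lipschitz stable local solution exactly when the Hessian is positive on the span of that cone (Kojima [14], Robinson [19]; see [5]).

Tapia and Trosset [20] asked how much of multiplier theory depends on finiteness. They carried the first-order part to Hilbert space, replacing the multiplier vector by a measure on the index set. Their prototype was the requirement that a Sobolev function on an interval be nonnegative, and they built feasible arcs for it using projections and Mosco convergence. Our objective is the second-order theory for constraints of this kind.

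The obstacle is that infinitely many linear inequalities can bound a curved set. This is the envelope-like effect of Kawasaki [13]: a curvature term must be added to the Hessian. At a nondegenerate isolated binding point, the term comes from the reduction method of Hettich and Jongen [11]. In $H^1$ there is no such term, by the work of Mignot [16] and Haraux [9]. Christof and Wachsmuth [6] obtained second-order conditions without a gap in terms of an abstract curvature functional, and named its study for pointwise state constraints as a matter for further work.

In optimal control, a state constraint of order $m$ is a nonnegativity constraint in $H^m$. The closest results that we know are those of Bonnans and Hermant [3, 4], extended by Bonnans, Dupuis, and Pfeiffer [2]. They characterize quadratic growth for every order, but require finitely many boundary arcs and touch points, together with nondegeneracy conditions. Finiteness is a real restriction. Robbins [18] showed that a third-order constraint can be touched infinitely often, even with linear dynamics and quadratic cost. Sufficient conditions for stability were given by Malanowski [15] and Dontchev and Hager [8] for order one, and by Hermant [10] for order two.

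We will compute the curvature for an arbitrary binding set. Let $y$ be the constraint function at the candidate point, $\mu$ the multiplier, and $z$ a critical variation of $y$. Each isolated point $a$ of the support of $\mu$ contributes one term. For $m\ge2$ this is typically the familiar $\mu(\{a\})z'(a)^2/y''(a)$. If $y''(a)=0$ and $m\ge3$, a term involving the fourth derivative of $y$ appears. No higher derivative ever appears, and the rest of $\mu$ contributes nothing. The reason for the last fact is that a critical variation vanishes to order $m$ wherever the support accumulates, so it can be cut off there.

The passage from a curvature functional to optimality conditions and derivatives follows known lines [5, 6, 7], and our notion of stability combines those of Kojima [14] and Poliquin and Rockafellar [17]. What we believe to be new is the curvature formula for arbitrary binding sets, the resulting exact criteria, and the classification of the spaces $H^m$ in which the projection is directionally differentiable.

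In Section 2 we derive the formula and the criteria, under the assumptions A1–A3 stated there. In Section 3 we show that the smoothness assumption, the surjectivity assumption, and the restriction to one-dimensional index sets cannot simply be dropped; the classification is proved there. In Section 4 we verify the assumptions for optimal control problems.

## 2 Main Theorems

Let $X$ be a real Hilbert space with norm $\|\cdot\|$. By problem (IP) we mean

$$
\begin{aligned}
\text{minimize}\quad & f(x)\\
\text{subject to}\quad & g_\alpha(x)\ge0\quad\forall\,\alpha\in I,\\
& h(x)=0,
\end{aligned}
$$

where $I$ is a compact interval and $h$ takes values in $\mathbb R^n$. We write $g(x)$ for the function $\alpha\mapsto g_\alpha(x)$ and require it to lie in $Y=H^m(I)$, for an integer $m\ge1$. Weak convergence in $Y$ implies convergence in $C^{m-1}(I)$. To accommodate several families of constraints, $I$ may be a finite disjoint union of compact intervals, each with its own $m$. The constructions below are then made on each interval.

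Control problems are often differentiable only in a norm stronger than that of $X$. We therefore allow a Banach space $E$, densely and continuously embedded in $X$, and a Banach space $Y_E\supset C^\infty(I)$, continuously embedded in $Y$. We assume that $f:E\to\mathbb R$ and $G=(g,h):E\to Y_E\times\mathbb R^n$ are $C^1$ near a feasible point $x^*$. We also assume that the derivative $G'=(g',h')$ at $x^*$ extends to a bounded operator from $X$ to $Y\times\mathbb R^n$. The words "local" and "near $x^*$" refer to $E$. On a first reading one may take $E=X$ and $Y_E=Y$.

We first study the constraint alone. Fix a nonnegative $y\in Y$ with zero set $Z$, and a finite positive measure $\mu$ that concentrates on $Z$. Let $S$ be the support of $\mu$ and $S_0$ the set of isolated points of $S$. For $t>0$, put

$$
q_t(z)=\frac2t\int z\,d\mu\quad\text{if } y+tz\ge0,\qquad q_t(z)=+\infty\quad\text{otherwise.}
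$$

These functions are convex, lower semicontinuous, and nonnegative. We will find their limit under the following assumption.

**A1:** If $m=2$, then $y$ is $C^2$ near each point of $S_0$. If $m\ge3$, then $y$ is $C^4$ near each point of $S_0$ that is interior to $I$ and at which $y''=0$.

We write $c^-=\max(-c,0)$, and agree that $0/0=0$ and $c/0=+\infty$ for $c>0$.

**Definition 2.1** *Let $a\in S_0$ and $z\in Y$. If $m=1$, put $\kappa(a,z)=0$. If $m\ge2$ and $a$ is interior to $I$, put*

$$
\kappa(a,z)=\frac{z'(a)^2}{y''(a)}+
\begin{cases}
\dfrac{3\,[z''(a)^-]^2}{y^{(4)}(a)} & \text{if } m\ge3 \text{ and } y''(a)=0,\\[2mm]
0&\text{otherwise.}
\end{cases}
$$

*If $m\ge2$ and $a$ is an endpoint, put $\kappa(a,z)=0$ when $y'(a)\ne0$, and $\kappa(a,z)=[\partial z(a)^-]^2/y''(a)$ when $y'(a)=0$, where $\partial$ is the inward derivative. The curvature is*

$$
q(z)=\sum_{a\in S_0}\mu(\{a\})\,\kappa(a,z)\quad\text{if } z\ge0\text{ on }Z\text{ and }z=0\text{ on }S,
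$$

*and $q(z)=+\infty$ otherwise.*

We need a classical cutoff estimate.

**Lemma 2.1** *Let $D\subset I$ be closed, and let $z\in Y$ satisfy $z^{(j)}=0$ on $D$ for $j<m$. Let $D_\delta$ be the open $\delta$-neighborhood of $D$. There are smooth functions $0\le\theta_\delta\le1$, equal to one near $D$ and to zero off $D_\delta$, such that $\theta_\delta z\to0$ in $Y$ as $\delta\to0$.*

Proof: Mollifying the indicator of $D_{\delta/2}$ gives such functions with $|\theta_\delta^{(j)}|\le C\delta^{-j}$. Each component of $D_\delta\setminus D$ has length at most $2\delta$ and an endpoint in $D$. On that component,

$$\|z^{(j)}\|_{L^2}\le(2\delta)^{m-j}\|z^{(m)}\|_{L^2}.$$

Also $z^{(m)}=0$ almost everywhere on $D$. Leibniz's rule gives $\|\theta_\delta z\|_Y\le C\|z^{(m)}\|_{L^2(D_\delta\setminus D)}\to0$. □

The next lemma is the key step. It produces feasible parabolas of nearly the right cost.

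**Lemma 2.2** *Assume A1. If $q(z)<\infty$ and $\epsilon>0$, then there are $\tilde z,w\in C^\infty(I)$ such that*

$$
\|\tilde z-z\|_Y<\epsilon,\qquad \tilde z=0\text{ on }S,\qquad 2\int w\,d\mu\le q(z)+\epsilon,
$$

*and $y+t\tilde z+t^2w\ge0$ on $I$ for all small $t\ge0$.*

Proof: The set $S_1=S\setminus S_0$ is closed, and zeros of $z$ accumulate at each of its points. By Rolle's theorem, $z^{(j)}=0$ on $S_1$ for $j<m$. Lemma 2.1 gives a smooth $0\le\chi\le1$, vanishing near $S_1$, with $\|\chi z-z\|_Y<\epsilon/2$. The set $S_2=S\cap\operatorname{supp}\chi$ is a finite subset of $S_0$.

Let $\pi(\alpha)$ be the product over $a\in S_2$ of the factors $(\alpha-a)^2$, with $|\alpha-a|$ used instead when $a$ is an endpoint. Fix $\eta>0$, and fix $\epsilon'>0$ with $2\epsilon'\mu(I)\le\epsilon$. For $a\in S_2$, let $T_a$ be the Taylor polynomial of $z$ of degree $m-1$ at $a$, and put

$$P_a=T_a+\eta\pi,\qquad w_a=\tfrac12\kappa(a,z)+\epsilon'.$$

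Since $\mu(\{a\})>0$, the number $w_a$ is finite. We claim that on some neighborhood of $a$,

$$
P_a>0\text{ on }Z\setminus\{a\},\qquad y+tP_a+t^2w_a\ge0\text{ for all small }t\ge0.\tag{1}
$$

Write $r=\alpha-a$, and choose $0<\vartheta<1$ with $\kappa(a,z)/(2\vartheta)\le w_a$. There are four cases.

(a) Suppose that $m\ge2$ and $y'(a)\ne0$. Then $a$ is an endpoint, $y\ge c|r|$, and $|P_a|\le C|r|$. Hence $y+tP_a\ge0$ for small $t$.

(b) Suppose that $m\ge2$ and $y'(a)=0<y''(a)$. Since $P_a\ge z'(a)r-Cr^2$, for small $r$ and $t$ we have

$$y+tP_a\ge\tfrac12\vartheta y''(a)r^2+tz'(a)r\ge-t^2\kappa(a,z)/(2\vartheta).$$

At an endpoint, the last step uses the fact that $r$ has only one sign.

(c) Suppose that $m\ge3$, $a$ is interior, and $y''(a)=0<y^{(4)}(a)$. Then $z'(a)=0$, and $y'''(a)=0$ because $y\ge0$. Since $\pi''(a)>0$, we have $P_a\ge z''(a)r^2/2$ for small $r$. Hence

$$y+tP_a\ge\tfrac1{24}\vartheta y^{(4)}(a)r^4+\tfrac12tz''(a)r^2\ge-t^2\kappa(a,z)/(2\vartheta).$$

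In these three cases $a$ is isolated in $Z$, so (1) follows.

(d) In every remaining case, the finiteness of $\kappa(a,z)$ leaves three possibilities: $T_a=0$; or $a$ is interior, $z'(a)=0$, and $z''(a)\ge0$; or $a$ is an endpoint and $\partial z(a)\ge0$. In each, the term $\eta\pi$ makes $P_a$ positive on a punctured neighborhood of $a$. Again (1) follows.

Now apply Lemma 2.1 to $z-T_a$ and $D=\{a\}$. We obtain cutoffs $\theta_a$ with disjoint supports inside the neighborhoods of (1). Put

$$\zeta=z+\eta\pi-\sum_{a\in S_2}\theta_a(z-T_a).$$

Choosing first $\eta$ and then the cutoffs, we can make $\|\chi(\zeta-z)\|_Y<\epsilon/2$. On the support of $\theta_a$, the function $\zeta$ is a convex combination of $z+\eta\pi$ and $P_a$. Thus $\zeta>0$ on $Z\setminus S_2$, and $\zeta=P_a$ near each $a\in S_2$. These properties survive a sufficiently close smooth approximation outside a fixed neighborhood of $S_2$, so we may take $\zeta\in C^\infty(I)$.

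Choose a smooth $w_0\ge0$ equal to $w_a$ near each $a\in S_2$. Every point of $I$ has a neighborhood on which $y+t\zeta+t^2w_0\ge0$ for small $t$. This follows from (1) on $S_2$, from $\zeta>0$ on $Z\setminus S_2$, and from $y>0$ elsewhere. By compactness, the inequality holds on all of $I$ for small $t$.

Finally, put $\tilde z=\chi\zeta$ and $w=\chi w_0$. Then

$$y+t\tilde z+t^2w=(1-\chi)y+\chi(y+t\zeta+t^2w_0)\ge0.$$

Moreover, $\tilde z=0$ on $S$, and $2\int w\,d\mu\le2\sum_{a\in S_2}\mu(\{a\})w_a\le q(z)+\epsilon$. □

**Proposition 2.1** *Assume A1. Then $q_t\to q$ in the sense of Mosco as $t\downarrow0$. That is:*

*(i) if $t_k\to0$ and $z_k\to z$ weakly in $Y$, then $\liminf q_{t_k}(z_k)\ge q(z)$;*

*(ii) for each $z\in Y$ there are $z_t\to z$ in norm with $\limsup q_t(z_t)\le q(z)$.*

Proof: In Lemma 2.2, $q_t(\tilde z+tw)=2\int w\,d\mu$ for small $t$. Letting $\epsilon$ tend to zero slowly with $t$ proves (ii).

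For (i), we may suppose that $q_{t_k}(z_k)$ is bounded. Then $z_k\ge0$ on $Z$ and $\int z_k\,d\mu\to0$. Hence $z\ge0$ on $Z$ and $z=0$ on $S$. By Fatou's lemma, it suffices to show that

$$\Lambda:=\liminf 2z_k(a)/t_k\ge\kappa(a,z)\qquad\forall\,a\in S_0.$$

Only the case $m\ge2$, $y'(a)=0$ needs proof. Evaluating $y+t_kz_k\ge0$ at $a+t_kr$ gives

$$0\le t_kz_k(a)+t_k^2\left[z'(a)r+\tfrac12y''(a)r^2+o(1)\right].$$

Thus $\Lambda\ge\sup_r\{-2z'(a)r-y''(a)r^2\}$, where $r$ points inward if $a$ is an endpoint. This supremum is $\kappa(a,z)$ unless $a$ is interior, $m\ge3$, and $y''(a)=z'(a)=0$. In that case we average the inequalities at $a\pm r\sqrt{t_k}$, which removes the first derivative of $z_k$, and obtain

$$\Lambda\ge\sup_r\left\{-z''(a)r^2-\tfrac1{12}y^{(4)}(a)r^4\right\}=\kappa(a,z).\qquad\square$$

We now return to problem (IP), with $y=g(x^*)$. The *first-order conditions* hold at $x^*$ if there are a finite positive measure $\mu$ on $Z$ and a vector $\lambda$ such that

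$$\ell(x)=f(x)-\int g(x)\,d\mu+\lambda\cdot h(x)$$

is stationary at $x^*$. Our counterpart of linear independence is the following.

**A2:** There are a closed neighborhood $U$ of $Z$ and a bounded linear map $R:Y\times\mathbb R^n\to X$, also bounded from $Y_E\times\mathbb R^n$ to $E$, such that $g'R(z,b)=z$ on $U$ and $h'R(z,b)=b$.

**Lemma 2.3** *Assume A2. Let $v\in E$ and $w\in Y_E$ satisfy $h'v=0$ and $y+tg'v+t^2w\ge0$ on $U$ for small $t\ge0$. Then there are feasible points $x_t=x^*+tv+o(t)$ in $E$ with $g(x_t)=y+tg'v+t^2w$ on $U$. Moreover, if $x^*$ is a local solution, then the first-order conditions hold.*

Proof: The map

$$\Phi(x)=x-x^*+R\big(G(x)-G(x^*)-G'(x-x^*)\big)\tag{2}$$

has the identity as its derivative at $x^*$, so it is a local diffeomorphism of $E$. By A2,

$$g(x)=y+g'\Phi(x)\text{ on }U,\qquad h(x)=h'\Phi(x).\tag{3}$$

Put $x_t=\Phi^{-1}(tv+t^2R(w,0))$. The constraints outside $U$ hold for small $t$ because $y$ is bounded away from zero there.

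At a local solution, it follows that $f'(x^*)v\ge0$ whenever $h'v=0$ and $g'v\ge-y$ on $U$. Hence $z\mapsto f'(x^*)R(z,0)$ is a positive functional that vanishes at $y$. It is therefore given by a positive measure on $Z$. Also $f'(x^*)$ annihilates $v-RG'v$ for every $v\in E$, which is the required stationarity. □

From now on we suppose that the first-order conditions hold at $x^*$, and we form $q$ from $y$ and $\mu$. Our last assumption is a Taylor expansion.

**A3:** There is a continuous quadratic form $Q$ on $X$ such that, as $\|v\|_E\to0$,

$$
\ell(x^*+v)=\ell(x^*)+\tfrac12Q(v)+o(\|v\|^2),\qquad
\|G(x^*+v)-G(x^*)-G'v\|_{Y\times\mathbb R^n}=o(\|v\|).
$$

Recall that $Q$ is a *Legendre form* if it is weakly lower semicontinuous, and weak convergence $v_k\to v$ together with $Q(v_k)\to Q(v)$ implies norm convergence. Equivalently, $Q$ is the sum of a coercive form and a form of finite rank ([5], Section 3.3).

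**Theorem 2.1** *Assume the first-order conditions and A1–A3.*

*(i) Let $\gamma\ge0$, and suppose that*

$$f(x)\ge f(x^*)+\tfrac\gamma2\|x-x^*\|^2\quad\text{for all feasible }x\text{ near }x^*.\tag{4}$$

*Then $Q(v)+q(g'v)\ge\gamma\|v\|^2$ for every $v\in X$ with $h'v=0$.*

*(ii) If $Q$ is a Legendre form, then (4) holds for some $\gamma>0$ if and only if*

$$Q(v)+q(g'v)>0\quad\text{for every nonzero }v\in X\text{ with }h'v=0.\tag{5}$$

Proof: If $x=x^*+tv$ is feasible and $x\to x^*$ in $E$, then A3 gives

$$\frac2{t^2}\,[f(x)-f(x^*)]=Q(v)+q_t\Big(\frac{g(x)-y}t\Big)+o(\|v\|^2).\tag{6}$$

To prove (i), we may suppose that $q(g'v)<\infty$. Apply Lemma 2.2 to $z=g'v$, and choose $v_1\in E$ with $\|v_1-v\|<\epsilon$. Put

$$\tilde v=v_1+R(\tilde z-g'v_1,-h'v_1).$$

Then $\tilde v\in E$, $\|\tilde v-v\|\le C\epsilon$, $h'\tilde v=0$, and $g'\tilde v=\tilde z$ on $U$. Along the arc of Lemma 2.3, (4) and (6) yield $Q(\tilde v)+q(g'v)+\epsilon\ge\gamma\|\tilde v\|^2$. Now let $\epsilon\to0$.

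For (ii), it remains to prove sufficiency. If (4) fails for every $\gamma>0$, there are feasible $x_k=x^*+t_kv_k\to x^*$ with $\|v_k\|=1$ and $f(x_k)-f(x^*)\le o(t_k^2)$. We may suppose that $v_k\to v$ weakly. By A3, $h'v=0$ and $(g(x_k)-y)/t_k\to g'v$ weakly. Then (6) and Proposition 2.1 give $Q(v)+q(g'v)\le0$, so $v=0$. Since $q_t\ge0$, (6) also gives $\limsup Q(v_k)\le0$. The Legendre property forces $\|v_k\|\to0$, a contradiction. □

We turn to stability, for which we take $E=X$ and $Y_E=Y$. A *perturbation* of (IP) is a pair of $C^2$ maps $f(x,p)$, $G(x,p)$, with $p$ in a Banach space, that reduce to the given data at $p=0$.

**Definition 2.2** *The point $x^*$ is stable under a perturbation if it has a neighborhood $V$ with the following property. For small $p$, exactly one feasible point $x(p)\in V$ satisfies the first-order conditions, this point minimizes $f(\cdot,p)$ over the feasible points of $V$, and $x(p)$ is Lipschitz in $p$.*

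Only part of the curvature survives perturbation. Let $S_*$ consist of the points of $S_0$ that are interior to an interval with $m\ge3$. Put

$$q_*(z)=\sum_{a\in S_*}\mu(\{a\})\frac{z'(a)^2}{y''(a)}\quad\text{if }z=0\text{ on }S,\qquad q_*(z)=+\infty\quad\text{otherwise.}$$

**Theorem 2.2** *Let $E=X$ and $Y_E=Y$, and let $f$ and $G$ be $C^2$. Assume the first-order conditions, A1, and A2, and suppose that $Q$ is a Legendre form. Then the following are equivalent:*

*(a) $Q(v)+q_*(g'v)>0$ for every nonzero $v$ with $h'v=0$;*

*(b) $x^*$ is stable under every perturbation;*

*(c) $x^*$ is stable under the perturbation $f(x)-\langle p,x\rangle$, $p\in X$, with $G$ fixed.*

*If they hold, then for every perturbation and every $p$, the quotient $(x(tp)-x^*)/t$ converges in norm as $t\downarrow0$. Its limit is the unique solution $v$ of*

$$\text{minimize}\quad D^2\ell\,(v,p)^2+q\big(Dg\,(v,p)\big)\quad\text{subject to}\quad Dh\,(v,p)=0,\tag{7}$$

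*where $D$ denotes differentiation in $(x,p)$ at $(x^*,0)$.*

Proof: Replace $G(x)$ by $G(x,p)$ in (2), and use $\xi=\Phi(x,p)$ as a new variable. By (3), the feasible set becomes, locally, the fixed closed convex set

$$M=\{\xi:\ y+g'\xi\ge0,\ h'\xi=0\}.$$

The objective becomes a $C^2$ function $\phi(\xi,p)$, which differs from $\ell(x,p)$ by a linear function of $\xi$. Since $\ell$ is stationary in $x$, the Hessian of $\phi(\cdot,0)$ at zero is $Q$.

Assume (a). We claim that there are $\gamma,\rho>0$ such that

$$\phi(\hat\xi,p)-\phi(\xi,p)\ge\gamma\|\hat\xi-\xi\|^2\tag{8}$$

whenever $\xi,\hat\xi\in M$, the norms of $\xi,\hat\xi,p$ are at most $\rho$, and $\xi$ satisfies the first-order conditions for $\phi(\cdot,p)$.

If not, take counterexamples $\xi_k,\hat\xi_k,p_k\to0$ with $\gamma=1/k$ and multipliers $\mu_k$. Write $\hat\xi_k-\xi_k=t_kv_k$, where $\|v_k\|=1$ and, along a subsequence, $v_k\to v$ weakly. Put $y_k=y+g'\xi_k$, $z_k=g'v_k$, and $z=g'v$. Taylor's theorem gives

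$$Q(v_k)+\frac2{t_k}\int z_k\,d\mu_k\le o(1).\tag{9}$$

For each $\zeta\in Y$ we have $\int\zeta\,d\mu_k=\phi_\xi(\xi_k,p_k)R(\zeta,0)\to\int\zeta\,d\mu$, so the positive measures $\mu_k$ converge weakly to $\mu$. Since $z_k\ge0$ on the support of $\mu_k$, (9) implies that $\int|z|\,d\mu=0$. Thus $z=0$ on $S$.

Let $a\in S_*$ and $B>y''(a)$. The nonnegative functions $y_k+t_kz_k$ converge to $y$ in $C^2$ near $a$. For large $k$, their second derivatives are therefore at most $B$ on a fixed interval about $a$. Let $\beta$ be a point of the support of $\mu_k$ in a smaller open interval about $a$. Then $y_k(\beta)=y_k'(\beta)=0$, and evaluation at $\beta-t_kz_k'(\beta)/B$ gives

$$0\le t_kz_k(\beta)-\frac{t_k^2z_k'(\beta)^2}{2B}.$$

The smaller interval therefore contributes at least $\mu(\{a\})z'(a)^2/B-o(1)$ to the second term of (9). Sum over finitely many $a$, using disjoint intervals, let $B\downarrow y''(a)$, and exhaust $S_*$. This gives $Q(v)+q_*(g'v)\le0$, so $v=0$. As before, (9) and the Legendre property force $\|v_k\|\to0$. This contradiction proves (8).

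Decrease $\rho$ so that, on the ball $\|\xi\|\le\rho$, each $\phi(\cdot,p)$ is a convex function plus a quadratic form of finite rank. It is then weakly lower semicontinuous, and has a minimizer $\xi(p)$ over the part of $M$ in the ball. By (8) at $\xi=0$, $p=0$, we have $\xi(p)\to0$ as $p\to0$. Hence $\xi(p)$ is a local solution for small $p$, and it satisfies the first-order conditions by Lemma 2.3. By (8), it is the only such point in the ball. Adding (8) for two parameters gives

$$2\gamma\|\xi(p)-\xi(p')\|^2\le C\|p-p'\|\,\|\xi(p)-\xi(p')\|.$$

This proves (b).

Next fix $p$. The vectors $v_t=\xi(tp)/t$ are bounded. Uniformly for bounded $v$ with $tv\in M$,

$$\frac2{t^2}[\phi(tv,tp)-\phi(0,tp)]=Q(v)+2\phi_{\xi p}(v,p)+q_t(g'v)+o(1).$$

Let $J(v)=Q(v)+2\phi_{\xi p}(v,p)+q(g'v)$ on the kernel of $h'$. If $J(v)<\infty$, take $z_t\to g'v$ from Proposition 2.1(ii), and compare $v_t$ with $v+R(z_t-g'v,0)$. Together with Proposition 2.1(i), this shows that every weak cluster point $\bar v$ of $v_t$ minimizes $J$. Taking $v=\bar v$ shows that $Q(v_t)\to Q(\bar v)$ along the subsequence, so the convergence is in norm.

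The minimizer is unique, because $Q+q_*\circ g'$ is a positive definite quadratic form where it is finite, and $q-q_*$ is convex on the domain of $q$. Returning to the variable $x$ gives (7).

Clearly (b) implies (c). Assume (c), with Lipschitz constant $L$, and put $\Psi(p)=\langle p,x(p)\rangle-f(x(p))$. For feasible $x\in V$ and small $p,e$,

$$\langle p+e,x\rangle-f(x)\le\Psi(p+e)\le\Psi(p)+\langle e,x(p)\rangle+L\|e\|^2.$$

Taking $e=(x-x(p))/(2L)$ shows that the perturbed objective grows at least as $\|x-x(p)\|^2/(4L)$ near $x(p)$.

Let $h'v=0$, and suppose that $z=g'v$ has $q_*(z)<\infty$. We choose nonnegative $\omega_k\to0$ in $Y$, with zero set exactly $S$ and smooth near each point of $S_0$. We require $\partial\omega_k>0$ at the endpoints in $S_0$ and $\omega_k''>0$ at its other points. We also require

$$\sum\mu(\{a\})\,z'(a)^2/\omega_k''(a)\le1/k,$$

where the sum is over the interior points of $S_0$ with $m=2$.

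To construct $\omega_k$, start with a small smooth nonnegative function with zero set $S$. Add disjointly supported bumps $B(\alpha-a)^2\theta((\alpha-a)/\delta)$, where $\theta$ is a fixed cutoff equal to one near zero, using $|\alpha-a|$ in place of the square at endpoints. For an interior point with $m=2$, the bump has norm $O(B\delta^{1/2})$, so $B$ can be arbitrarily large. At the other points take $B$ small.

Put $\xi_k=R(\omega_k,0)$, $x_k=\Phi^{-1}(\xi_k)$, and $p_k=\nabla\ell(x_k)\to0$. Then $x_k$ satisfies the first-order conditions for $p_k$ with the same $\mu$, so $x_k=x(p_k)$. Its constraint function equals $y+\omega_k$ on $U$, has zero set $S$, and satisfies A1. Its curvature at $z$ is at most $q_*(z)+1/k$. Apply Theorem 2.1(i) to $\phi(\cdot,p_k)$ on $M$ at $\xi_k$. The Hessians converge to $Q$ and the growth constant is uniform, so

$$Q(v)+q_*(g'v)\ge c\|v\|^2$$

with $c>0$. This proves (a). □

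Remark: For $m=2$, the curvature enters the test for quadratic growth but not the test for stability, because a small perturbation in $H^2$ can destroy it. For $m\ge3$ it enters both.

## 3 Discussion of Hypotheses

When $E=X$ and the data are $C^2$, assumption A3 is Taylor's theorem. In that setting A2 holds if $v\mapsto(g'v|_U,h'v)$ maps onto $H^m(U)\times\mathbb R^n$, for some neighborhood $U$ of $Z$ consisting of finitely many closed intervals.

Assumption A2 is the reason that the curvature stops at the fourth derivative. It allows us to add the small term $\eta\pi$, which dominates all terms of higher order. Without it, Theorem 2.1 is false. Take $X=\mathbb R^2$, $I=[-1,1]$, and

$$f(x)=x_2-x_1^2/8,\qquad g_\alpha(x)=\alpha^6+x_1\alpha^3+x_2.$$

Near the origin the feasible set is $x_2\ge x_1^2/4$. The origin is thus a local solution, with $\mu$ the unit mass at zero. Yet $v=(1,0)$ gives $Q(v)+q(g'v)=-1/4$.

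Assumption A1 is vacuous for $m=1$. It is automatic for $m\ge5$, since then $H^m\subset C^4$. We now show that Proposition 2.1 fails without it for each remaining $m$, and that Mosco convergence fails on a square however large $m$ is. The outcome is best stated in terms of projections. Directional derivatives are understood as limits in norm.

**Theorem 3.1** *Let $d\ge1$ and $m\ge0$ be integers. Give $H^m((-1,1)^d)$ its usual inner product, and let $P$ be the projection onto the cone of nonnegative functions. Then $P$ is directionally differentiable at every point if and only if*

$$m\le1,\qquad\text{or}\qquad d=1\text{ and }m\ge5.$$

*If $d=1$, then for every $m$ it is directionally differentiable at each point of $H^m\cap C^4[-1,1]$.*

Proof: Differentiability for $m\le1$ is the theorem of Mignot [16] and Haraux [9].

Suppose that $m>d/2$. Then $y=Pw$ exactly when $y\ge0$ and $\langle y-w,\cdot\rangle$ is integration against a positive measure $\mu$ on the zero set of $y$. Every such pair $(y,\mu)$ arises from some $w$. Define $q_t$ as before. Expanding the square shows that

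$$\frac{P(w+te)-Pw}t\quad\text{minimizes}\quad\|z-e\|^2+q_t(z).$$

We use the following theorem of Attouch ([1], Chapter 3; see also [7]). For lower semicontinuous convex functions with $q_t\ge q_t(0)=0$, these minimizers converge in norm for every $e$ if and only if the $q_t$ converge in the sense of Mosco.

Proposition 2.1 now settles the case $d=1$, $m\ge5$. For $d=1$ and any $m\ge2$, we have $\sum_{j\le m}(-1)^j(y-w)^{(2j)}=\mu$ on $(-1,1)$, so $y-w\in C^{2m-2}[-1,1]$. Thus A1 holds if $w\in C^4$, which proves the last assertion.

For each negative assertion we exhibit $y,\mu,z$, a number $c$, and two sequences $t_k,t_k'\to0$. Some $z_k\to z$ will satisfy $\limsup q_{t_k'}(z_k)\le c$, while every $z_k\to z$ will satisfy $\liminf q_{t_k}(z_k)>c$. This excludes Mosco convergence.

*The case $d=1$, $m=2,3,4$.* Put $j=1$ if $m=2$, and $j=2$ otherwise. Let $\mu$ be the unit mass at zero, and put

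$$b(\alpha)=2+\sin\log\log(3/|\alpha|),\qquad y=\alpha^{2j}b(\alpha),\qquad z=-\alpha^j.$$

Since $|b^{(i)}(\alpha)|\le C|\alpha|^{-i}$, we have $y\in H^{2j}\subset H^m$. As $\rho\to0$, $b(r\rho)-b(\rho)\to0$ uniformly for $|r|$ in compact subsets of $(0,\infty)$.

Write $t=\rho^j$. Along a sequence with $b(\rho)=3$,

$$c_t:=\sup_r\{r^j-b(r\rho)r^{2j}\}\to\tfrac1{12},$$

since only $|r|\le1$ matters. Therefore $q_t(z+tc_t)=2c_t\to1/6$.

Along a sequence with $b(\rho)=1$, take $r^j=1/2$. Evaluate $y+tz_k\ge0$ at $r\rho$ if $j=1$, and average over $\pm r\rho$ if $j=2$. Since $z_k\to z$ in $C^j$, we get $0\le tz_k(0)-t^2/4+o(t^2)$. Hence $\liminf q_t(z_k)\ge1/2$.

*The case $d=2$, $m\ge5$.* Use coordinates $(\alpha,\beta)$ and let $z=\beta$. Let $0\le\chi_k\le1$ be a smooth function of $\alpha$, equal to one for $\alpha\le2^{-k-1}$ and to zero for $\alpha\ge2^{-k}$. Choose $\delta_k\downarrow0$ with $\delta_k<1/2$ and $\delta_k\|\chi_k\|\to0$. Put

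$$A_k=(2^{-k},0),\qquad B_k=(2^{-k},-\delta_k),\qquad\zeta_k=\beta+2\delta_k\chi_k.$$

Then $\zeta_k\to z$. Moreover, $\zeta_k$ vanishes at $A_i$ for $i\le k$, and is positive at the origin and at $A_i,B_i$ for $i>k$.

Take a smooth $y_0\ge0$ whose zeros are the origin and the points $A_k,B_k$. By adding $\beta^2$ times small bumps at the $A_k$, we can arrange that $y_0\ge\beta^2/(4M_k)$ near $A_k$, for some $M_k\ge1$. Let $w_k\ge0$ be smooth, equal to $M_i$ near $A_i$ for $i\le k$, and zero at $A_i$ for $i>k$. Let $\varphi_k\ge0$ be smooth bumps with $\varphi_k(B_k)=1$, whose supports are disjoint and miss the line $\beta=0$.

We choose positive numbers $\mu_k,t_k,\eta_k,t_k'$ recursively, in that order. The first three satisfy

$$
\mu_k\le2^{-k}\min(1/M_k,t_1',\dots,t_{k-1}'),\qquad
t_k=\mu_k\delta_k/k,\qquad
\eta_k\le\min\big(t_k\delta_k/4,\ 2^{-k}/\|\varphi_k\|\big).
$$

We then take $t_k'$ so small that $t_k'(1+\|w_k\|)\le1/k$ and

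$$y_0+\sum_{i\le k}\eta_i\varphi_i+t_k'\zeta_k+(t_k')^2w_k\ge0.$$

This is possible by compactness. Near $A_i$, $i\le k$, the inequality follows from $\beta^2/(4M_i)+t\beta+t^2M_i\ge0$. At every other zero of $y_0+\sum_{i\le k}\eta_i\varphi_i$, the function $\zeta_k$ is positive.

Let $y=y_0+\sum_k\eta_k\varphi_k$, and let $\mu$ have mass $\mu_k$ at $A_k$. Then $\zeta_k+t_k'w_k\to z$ and

$$q_{t_k'}(\zeta_k+t_k'w_k)=2\sum_{i\le k}\mu_iM_i+\frac{4\delta_k}{t_k'}\sum_{i>k}\mu_i\le4.$$

On the other hand, suppose that $z_k\to z$ and $y+t_kz_k\ge0$. Then $z_k(B_k)\ge-\eta_k/t_k\ge-\delta_k/4$. For large $k$ we have $\partial_\beta z_k\ge3/4$, so $z_k(A_k)\ge\delta_k/2$. Hence $q_{t_k}(z_k)\ge\mu_k\delta_k/t_k=k$.

*The remaining cases.* Averaging over some of the variables preserves nonnegativity and does not increase the norm. If $w$ does not depend on those variables, then by uniqueness neither does $Pw$. Each counterexample therefore persists in all higher dimensions. □

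## 4 An Example

We now apply our results to the optimal control problem

$$
\text{(OC)}\qquad
\begin{aligned}
\underset{u\in L^\infty}{\text{minimize}}\quad&\int_0^TL(s,u)\,d\alpha+L_T(s(T))\\
\text{subject to}\quad&c_i(s(\alpha))\ge0\quad\forall\,\alpha\in[0,T],\ i=1,\dots,N,
\end{aligned}
$$

where the state solves $s'=F(s,u)$, $s(0)=s_0$. The state and control are finite-dimensional vectors, and the data are $C^\infty$.

Put $c_{i,0}=c_i$ and $c_{i,j+1}=\nabla_sc_{i,j}\cdot F$. We suppose that $c_i$ has order $m_i$, so that $c_{i,j}$ does not depend on $u$ for $j<m_i$. The $j$th time derivative of $g_i(u)=c_i(s)$ is then $c_{i,j}(s,u)$ for $j\le m_i$. We take

$$X=L^2,\qquad E=L^\infty,\qquad Y=\prod_iH^{m_i},\qquad Y_E=\prod_iW^{m_i,\infty}.$$

Let $u^*$ be feasible, with state $s^*$, constraint functions $y_i=g_i(u^*)$, and binding sets $Z_i$. Coefficients below are evaluated along this trajectory. A variation $v$ produces the linearized state $\sigma$, where $\sigma'=F_s\sigma+F_uv$ and $\sigma(0)=0$. Thus $g_i'v=\nabla c_i\cdot\sigma$.

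Let $H=L+\psi\cdot F$. The first-order conditions say that $H_u=0$ almost everywhere, where

$$\psi(\alpha)=\nabla L_T(s^*(T))+\int_\alpha^TH_s\,d\tau-\sum_i\int_{(\alpha,T]}\nabla c_i\,d\mu_i.$$

We use three assumptions.

**B1:** The control $u^*$ is continuous, and $c_i(s_0)>0$ for each $i$. At each time, the vectors $b_i=\nabla_uc_{i,m_i}$ of the binding constraints are linearly independent.

**B2:** The matrix $H_{uu}$ is uniformly positive definite along the trajectory.

**B3:** No constraint of order three binds at the same time as a constraint of lower order.

The first two are standard [4]. The third is vacuous for a single constraint, or for constraints of equal order.

**Lemma 4.1** *B1 implies A2.*

Proof: Let $U_i$ and $U_i^+$ be the closed $\delta$- and $2\delta$-neighborhoods of $Z_i$ in $[0,T]$. They are finite unions of intervals. For small $\delta$, compactness shows that $0\notin U_i^+$, and that the vectors $b_i(\alpha)$ with $\alpha\in U_i^+$ are uniformly linearly independent.

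Let $z\in Y$. On a component of $U_i^+$ with left endpoint $a$, fix a smooth $\theta$ equal to one near $a$ and to zero on $U_i$. Let $\Pi$ be the polynomial of degree less than $m_i$ with

$$\Pi^{(j)}(a)=\nabla c_{i,j}\cdot\sigma(a)-z_i^{(j)}(a),\qquad j<m_i.$$

On this component, impose

$$b_i\cdot v=(z_i+\theta\Pi)^{(m_i)}-\nabla_sc_{i,m_i}\cdot\sigma.$$

At each time, let $v$ be the solution of least norm of the equations imposed at that time. Since $\Pi$ depends on $\sigma$ only through $\sigma(a)$, the linearized state equation can be solved forward over finitely many successive intervals. This defines a linear map $z\mapsto v$, bounded from $Y$ to $L^2$ and from $Y_E$ to $L^\infty$.

The functions $g_i'v$ and $z_i+\theta\Pi$ have the same $m_i$th derivative on the component, and the same lower derivatives at $a$. They are therefore equal, and $g_i'v=z_i$ on $U_i$. □

**Lemma 4.2** *Assume the first-order conditions and B1–B3. Then A1 and A3 hold, with the Legendre form*

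$$Q(v)=\int_0^TD^2_{(s,u)}H\,(\sigma,v)^2\,d\alpha+D^2L_T\,\sigma(T)^2-\sum_i\int D^2c_i\,\sigma^2\,d\mu_i.$$

Proof: Since $u^*$ is continuous, $y_i\in C^{m_i}$. This gives A1 unless $m_i=3$. In that case it suffices to show that $u^*$ is $C^1$ near each point of $Z_i$. We use the standard change of costate (compare [4]).

By B3, only constraints of order at least three bind near such a point. For each of them, put $\nu_j(\alpha)=\mu_j([0,\alpha])$, and let $\bar\nu_j$ be a primitive of $\nu_j$. Define

$$\tilde\psi=\psi-\sum_j\big(\nu_j\nabla c_{j,0}-\bar\nu_j\nabla c_{j,1}\big).$$

Along the trajectory, $(\nabla c_{j,k})'=\nabla c_{j,k+1}-F_s^T\nabla c_{j,k}$ for $k=0,1$. It follows that, locally,

$$\tilde\psi'=-L_s-F_s^T\tilde\psi+\sum_j\bar\nu_j\nabla c_{j,2},$$

so $\tilde\psi$ is $C^1$. Replacing $\psi$ by $\tilde\psi$ changes $H$ by a combination of the $c_{j,1}$ and $c_{j,2}$, which do not depend on $u$. Hence $H_u(s^*,u^*,\tilde\psi)=0$. By B2 and the implicit function theorem, $u^*$ is $C^1$ there. This proves A1.

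For A3, let $s$ be the state of $u^*+v$. When $\|v\|_\infty$ is small, Gronwall's inequality gives

$$\|s-s^*\|_\infty\le C\|v\|_2,\qquad\|s-s^*-\sigma\|_\infty\le C\|v\|_2^2.$$

Expanding the functions $c_{i,j}(s,u)$ shows that the remainder for $g$ is $O(\|v\|_\infty\|v\|_2)$ in $Y$.

Next insert the formula for $\psi$ into

$$\int\psi\cdot(s-s^*)'\,d\alpha=\int\psi\cdot\big(F(s,u^*+v)-F(s^*,u^*)\big)\,d\alpha.$$

By Fubini's theorem and $H_u=0$, this expresses $\ell(u^*+v)-\ell(u^*)$ as the sum of the first-order Taylor remainders of $\int H\,d\alpha$, $L_T$, and $-\sum_i\int c_i\,d\mu_i$. That sum is $\frac12Q(v)+O(\|v\|_\infty\|v\|_2^2)$, which proves A3.

Finally, $v\mapsto\sigma$ is compact from $L^2$ to $C[0,T]$. So $Q$ is the coercive form $\int H_{uu}v^2\,d\alpha$ plus a weakly continuous form, and is therefore a Legendre form. □

**Theorem 4.1** *Let $u^*$ be feasible for (OC) and satisfy the first-order conditions and B1–B3. Let $q^i$ be the curvature formed from $y_i$, $\mu_i$, and $m_i$, and put*

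$$\mathcal Q(v)=Q(v)+\sum_iq^i(\nabla c_i\cdot\sigma).$$

*(i) If $u^*$ is a local solution in $L^\infty$, then $\mathcal Q\ge0$ on $L^2$.*

*(ii) The cost grows quadratically in the $L^2$ norm over the feasible controls in some $L^\infty$ neighborhood of $u^*$ if and only if $\mathcal Q(v)>0$ for every nonzero $v\in L^2$.*

*(iii) If, in addition, $F$ is affine and $L$ is quadratic in $u$, then Theorem 2.2 applies in $L^2$.*

Proof: Parts (i) and (ii) follow from Theorem 2.1 and Lemmas 4.1 and 4.2. In (iii), the state is a smooth $H^1$-valued function of $u\in L^2$ near $u^*$, and each $c_{i,m_i}$ is affine in $u$. Hence $f$ and $g$ are $C^2$ on $L^2$ near $u^*$. □

Remark: Suppose that there are finitely many junction points, that the touch points are nondegenerate, and that $\mu$ has full support on the boundary arcs. Then $\mathcal Q$ is the form of Bonnans and Hermant [3, 4]. Theorem 4.1 needs none of these conditions. Along a trajectory with infinitely many touch points, such as that of Robbins [18], their finite sum becomes a series, and the accumulation point adds no further term.

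We have not treated constraints on the control. Our stability result also requires the affine-quadratic structure in (iii), which the sufficient conditions of [8, 10, 15] for orders one and two do not.
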